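# Testing and Learning Quantum Junta Channels for All Parameters and All Input States

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-junta channel is an $n$-qubit channel that is the identity outside some $k$ qubits. Bao and Yao gave an $O(k/\varepsilon^2)$-query tester and an $O(4^k/\varepsilon^2)$-query learner for these channels, with distance measured on the maximally mixed input. Bao, Gao and Yao recently showed that testing costs $\Theta(k/(\varepsilon^2\log k))$ queries when $n\ge 2k$ and $\varepsilon\ge 2^{-k/16}$. We remove the restrictions on the parameters and on the input state.

1. For all $1\le k<n$ and $\varepsilon\le 1/12$, testing costs $\Theta\big(\frac{s\log^2(2k/s)}{\varepsilon^2\log 2k}\big)$ queries, where $s=\min\{k,n-k\}$. The same number suffices on every unknown product input state.
2. On an arbitrary unknown input state, $O(k^2/\varepsilon^2)$ queries and copies of the state suffice. Every tester that uses $2^{o(k)}$ copies needs $\Omega(k^2/\varepsilon^2)$ queries.
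3. On an arbitrary unknown input state, learning still costs only $O(4^k/\varepsilon^2)$ queries and copies.

The algorithms rest on a Fourier analysis of how a channel responds when some of its input qubits are swapped out.

## 1 Introduction

A device meant to act on a few qubits of a large register may in fact disturb many of them. Junta testing asks how many uses of the device are needed to notice this. Given oracle access to an $n$-qubit channel $\Phi$, a tester must accept if $\Phi$ is a $k$-junta channel and reject if $\Phi$ is $\varepsilon$-far from every $k$-junta channel. A learner is promised a $k$-junta channel and must describe it to within distance $\varepsilon$. Both must succeed with probability at least $9/10$.

Bao and Yao [BY23] studied these problems under the normalized Frobenius distance $D$ between Choi states. Their main theorem gives an $O(k/\varepsilon^2)$-query tester and an $\Omega(\sqrt k)$ lower bound. Bao, Gao and Yao [BGY26] improved the upper bound to $O(k/(\varepsilon^2\log 2k))$. They proved it optimal for large $k$, $n\ge2k$ and $2^{-k/16}\le\varepsilon\le1/16$.

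Two questions remain. One is the complexity outside this range. The other concerns the input: $D$ compares channels on a purification of the maximally mixed state, and channels that are close in $D$ can act very differently on the state that the device actually receives. We therefore also use the distance $D_\rho$, measured on a purification of an $n$-qubit state $\rho$ (Definition 4). The algorithm receives copies of $\rho$, but neither its description nor its purifying system.

Our first result settles the original problem for all parameters.

**Theorem 1 (Testing for All Parameters).** *Let $1\le k<n$, $0<\varepsilon\le1/12$ and $s=\min\{k,n-k\}$. The query complexity of testing $k$-junta channels under $D$ is*
$$\Theta\left(\frac{s\,\log^2(2k/s)}{\varepsilon^2\,\log 2k}\right).$$
*The upper bound is nonadaptive. It also holds under $D_\rho$ for every unknown product state $\rho=\rho_1\otimes\cdots\otimes\rho_n$, using two copies of $\rho$ per query.*

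This bound is asymptotically smaller than that of [BGY26] whenever $n-k=o(k)$. For $n\ge2k$ it shows that their bound stays optimal however small $\varepsilon$ is. Our second result makes no assumption on the input.

**Theorem 2 (Testing on Arbitrary Inputs).** *There is a tester for $k$-junta channels under $D_\rho$ that works for every unknown state $\rho$ and uses $O(k^2/\varepsilon^2)$ queries and copies of $\rho$. Conversely, there is a constant $c_0>0$ such that for $k\ge1/c_0$, $n\ge16k$ and $\varepsilon\le1/50$, every such tester that uses at most $2^{c_0k}$ copies makes $\Omega(k^2/\varepsilon^2)$ queries.*

If also $\varepsilon\ge2^{-c_0k/3}$, the optimal total number of queries and copies is therefore $\Theta(k^2/\varepsilon^2)$. For learning, arbitrary inputs cost nothing extra.

**Theorem 3 (Learning on Arbitrary Inputs).** *Given a $k$-junta channel $\Phi$ and an unknown state $\rho$, one can find a $k$-junta channel $\Psi$ with $D_\rho(\Phi,\Psi)\le\varepsilon$ using $O(4^k/\varepsilon^2)$ queries and copies of $\rho$.*

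**Contributions**

1. We determine the complexity of the testing problem of [BY23] jointly in $n$, $k$ and $\varepsilon$.
2. We give a tester and a learner for arbitrary, possibly entangled, inputs with costs independent of $n$. To our knowledge these are the first such algorithms for channels.
3. We prove that the quadratic dependence on $k$ is necessary, even for adaptive algorithms with quantum memory.

**Organization.** Sections 1.1 and 1.2 discuss earlier work and our methods. Section 2 fixes notation, and Section 3 develops the Fourier analysis. Sections 4 and 5 treat testing and learning, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Related Work

Atıcı and Servedio [AS07] tested Boolean juntas by collecting variables from Fourier samples. Chen, Nadimpalli and Yuen [CNY23] studied junta unitaries and asked about channels. The channel tester of [BGY26] goes through *union size testing*, an extension of support size testing [FH25], and uses the polynomial method of Wu and Yang [WY19]. We use their union size tester as a black box when $n>2k$.

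Testing on an unknown input corresponds to distribution-free testing of Boolean functions. There, Liu et al. [LCS+18] gave an $\tilde O(k^2)/\varepsilon$-query junta tester, Bshouty [Bsh19] improved this to $\tilde O(k/\varepsilon)$, and Belovs [Bel19] gave an $O(k/\varepsilon)$-query quantum tester. Theorem 2 shows that such linear bounds do not extend to channels.

The tomography lower bound of [CGO+26] implies that the learner of [BY23] is optimal, and hence so is Theorem 3.

**Table 1.** Query complexity for $k$-junta channels.

| Task | Input state | Earlier work | This work |
|---|---|---|---|
| Testing, $n\ge2k$, $\varepsilon\ge2^{-k/16}$ | maximally mixed | $\Theta\big(\frac{k}{\varepsilon^2\log k}\big)$ [BGY26] | same |
| Testing, all parameters | maximally mixed | $O\big(\frac{k}{\varepsilon^2\log 2k}\big)$ [BGY26] | $\Theta\big(\frac{s\log^2(2k/s)}{\varepsilon^2\log 2k}\big)$ |
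| Testing, all parameters | unknown product | none | $\Theta\big(\frac{s\log^2(2k/s)}{\varepsilon^2\log 2k}\big)$ |
| Testing | unknown, arbitrary | none | $\Theta(k^2/\varepsilon^2)$, as in Theorem 2 |
| Learning | maximally mixed | $\Theta(4^k/\varepsilon^2)$ [BY23, CGO+26] | same |
| Learning | unknown, arbitrary | none | $\Theta(4^k/\varepsilon^2)$ |

### 1.2 Techniques

#### 1.2.1 Testing Junta Channels

We swap a subset of the input qubits with auxiliary qubits, apply $\Phi$, and swap back. The purified result is a vector-valued function of the subset, and we Fourier sample this function with a random bias. A vector-valued Margulis–Russo formula shows that, for a $k$-junta, each sample reveals a new relevant qubit with probability $\Omega(\varepsilon^2/k)$ unless the qubits already found suffice. Biased Fourier sampling appears in [KRS19]. Arpe and Mossel [AM10] used Russo's formula with several biases to find relevant variables of Boolean juntas.

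For product inputs, unbiased samples reduce the problem to union size testing. When $n\le2k$ we follow the amplification, truncation and variance steps of [BGY26]. We then estimate the number of *irrelevant* qubits, using a high power of the Fejér polynomial. The factor $\log^2(2k/s)/\log 2k$ has the same origin as the one in [WY19].

#### 1.2.2 Lower Bounds

Both lower bounds use channels that overwrite one qubit with a state whose angle depends on the other qubits. These angles cannot be accumulated coherently over queries, a mechanism known from quantum metrology [FI08].

For Theorem 1 we combine moment matching, as in [WY19], with a bound on the acceptance probability at complex angles. For Theorem 2 we plant Hamming balls around random points, as in the nonadaptive lower bound of [LCS+18], and let the angle vary slowly along a hidden set of qubits. We analyze this with the negative-weight adversary method [HLŠ07]. Adversary matrices built from Fourier levels appear in [BR18]. Ours is a smooth cutoff of the level, which we control through a double commutator.

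#### 1.2.3 Learning Junta Channels

As in [BY23], we find the qubits that matter and then run state tomography. In between, we learn the marginal of $\rho$ on those qubits, so that we can prepare an approximate purification of it.

## 2 Preliminary

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms, and $\|\cdot\|$ for the operator or Euclidean norm. A *$T$-junta channel* has the form $\mathcal E_T\otimes\mathrm{id}_{T^c}$. It is a *$k$-junta channel* if $|T|\le k$. A query applies $\Phi$ once, with no control qubit and no access to the environment. Algorithms may be adaptive and may use ancillas.

**Definition 4 (Distances).** Let $|\psi\rangle$ purify $\rho$, and put $v_\rho(\Phi)=(\Phi\otimes\mathrm{id})(|\psi\rangle\langle\psi|)$. Define
$$D_\rho(\Phi,\Psi)=\tfrac1{\sqrt2}\|v_\rho(\Phi)-v_\rho(\Psi)\|_2,\qquad D^{\rm tr}_\rho(\Phi,\Psi)=\tfrac12\|v_\rho(\Phi)-v_\rho(\Psi)\|_1 .$$

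Neither depends on the purification. For $\rho=I/2^n$, the state $v_\rho(\Phi)$ is the Choi state $v(\Phi)$, and $D_\rho$ is the distance $D$ of [BY23].

The positive and negative parts of a traceless Hermitian matrix $M$ both have trace $\|M\|_1/2$. This gives the following.

**Fact 5.** *If $M$ is traceless and Hermitian with at most $r$ positive eigenvalues, then $\|M\|_2/\sqrt2\le\|M\|_1/2\le\sqrt r\,\|M\|_2$. Hence $D_\rho\le D_\rho^{\rm tr}$, and $D^{\rm tr}_\rho(\Phi,\Psi)\le\sqrt{2r}\,D_\rho(\Phi,\Psi)$ if $v_\rho(\Phi)$ has rank at most $r$.*

We prove the testing upper bounds for $D^{\rm tr}_\rho$ and the lower bounds for $D_\rho$. Theorems 1 and 2 therefore hold for both distances.

In *$(n,k,\delta)$-union size testing* we receive independent samples of a random set $X\subseteq[n]$. In the yes case, some $k$-set contains $X$ with probability $1$. In the no case, $\Pr[X\not\subseteq T]\ge\delta$ for every $k$-set $T$.

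**Fact 6 ([BGY26, Theorem 3.2]).** *Union size testing can be solved with any fixed error probability using $O(k/(\delta\log 2k))$ samples.*

**Fact 7 (Tomography).** *Let $\xi$ be an unknown $d$-dimensional state.*

1. *[PSTW25, Theorem 1.3] With probability $0.99$, $O(d^2/\eta^2)$ copies yield a state whose squared fidelity with $\xi$ is at least $1-\eta^2$.*
2. *[OW16] With probability $0.99$, $O(d/\eta^2)$ copies yield an estimate within Frobenius distance $\eta$ of $\xi$.*

## 3 Fourier Analysis over Partial Swaps

Let $\mathsf A$ and $\mathsf B$ be $n$-qubit registers holding $\rho$ and an auxiliary state $\sigma$, with purifications $|\psi\rangle_{\mathsf{AR}}$ and $|\chi\rangle_{\mathsf{BR'}}$. Let $V:\mathsf A\to\mathsf{AE}$ be a Stinespring isometry of $\Phi$. For $z\in\{0,1\}^n$, let $W_z$ swap $\mathsf A_i$ with $\mathsf B_i$ for every $i$ with $z_i=1$. Define the unit vectors
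$$u(z)=W_zVW_z\,|\psi\rangle|\chi\rangle .$$
The proofs for this section are in Appendix A.

### 3.1 Influence

For $S\subseteq[n]$, let $z^S$ be the indicator vector of $S^c$, and put
$$\Delta(S)=\|u(0)-u(z^S)\|.$$
The quantity $\Delta(S)^2$ takes the place of the influence of $S^c$ in [BY23]. Define the $S$-junta channel $\Phi^S=\mathcal E\otimes\mathrm{id}_{S^c}$ by $\mathcal E(\xi)=\mathrm{Tr}_{S^c}\Phi(\xi\otimes\sigma_{S^c})$.

> **Algorithm 1:** Swap-Estimator$(\Phi,S)$
> 1. Load $\rho\otimes\sigma$ into $\mathsf{AB}$, and prepare a control qubit in $|+\rangle$.
> 2. Apply controlled-$W_{z^S}$, query $\Phi$ on $\mathsf A$, and apply controlled-$W_{z^S}$ again.
> 3. Measure the control in the basis $|\pm\rangle$. Return $1$ on outcome $|-\rangle$ and $0$ otherwise.

**Lemma 8.** *Swap-Estimator returns $1$ with probability $\Delta(S)^2/4$. Moreover, $D_\rho^{\rm tr}(\Phi,\Phi^S)\le\Delta(S)$.*

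### 3.2 Sampling Relevant Qubits

Write $|\theta\rangle=\cos\theta|0\rangle+\sin\theta|1\rangle$ and $|\theta^\perp\rangle=-\sin\theta|0\rangle+\cos\theta|1\rangle$.

> **Algorithm 2:** Swap-Sample$(\Phi,S,\theta)$
> 1. Load $\rho\otimes\sigma$ into $\mathsf{AB}$. For each $i\notin S$, prepare a qubit $\mathsf C_i$ in $|\theta\rangle$.
> 2. For each $i\notin S$, swap $\mathsf A_i$ and $\mathsf B_i$ controlled on $\mathsf C_i$. Query $\Phi$ on $\mathsf A$, then repeat the controlled swaps.
> 3. Measure each $\mathsf C_i$ in the basis $\{|\theta\rangle,|\theta^\perp\rangle\}$. Return the set $X$ of indices with outcome $|\theta^\perp\rangle$.

**Theorem 9 (Properties of Algorithm 2).**

1. *If $\Phi$ is a $T$-junta channel, then $X\subseteq T\setminus S$ with probability $1$. If also $|T|\le k$ and $\theta$ is uniform in $[0,\pi/2]$, then $\Pr[X\ne\emptyset]\ge\Delta(S)^2/(\pi^2k)$.*
2. *Suppose that $\sigma=\rho$ is a product state, $S=\emptyset$ and $\theta=\pi/4$. Then $\Pr[X\not\subseteq T]\ge\Delta(T)^2/4$ for every channel $\Phi$ and every $T$.*

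## 4 Testing $k$-Junta Quantum Channels

Both lower bounds use the following channels on $m$ *data* qubits and one *flag* qubit. For $a:\{0,1\}^m\to\mathbb R$, define the isometry
$$V_a|y\rangle|e\rangle=|y\rangle\big(\cos a(y)|0\rangle+\sin a(y)|1\rangle\big)|e\rangle_{\mathsf E}.\tag{1}$$
The channel $\Phi_a$ applies $V_a$ and discards $\mathsf E$. It has Kraus rank two. If $a$ depends on at most $k-1$ bits, then $\Phi_a$ is a $k$-junta channel.

### 4.1 Matching Bounds for All Parameters

**Lemma 10.** *Let $1\le s=n-k\le k$. Then $(n,k,\delta)$-union size testing can be solved with error at most $1/10$ using $O\big(\frac{s\log^2(2k/s)}{\delta\log 2k}\big)$ samples.*

Let $\rho$ be a product state and take $\sigma=\rho$. If $\Phi$ is $\varepsilon$-far from every $k$-junta channel, Lemma 8 gives $\Delta(T)\ge\varepsilon$ for every $k$-set $T$. By Theorem 9, Swap-Sample$(\Phi,\emptyset,\pi/4)$ therefore reduces junta testing to union size testing with $\delta=\varepsilon^2/4$. The upper bound of Theorem 1 follows from Lemma 10 when $n\le2k$, and from Fact 6 when $n>2k$.

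Under $D$ one may instead use single rounds of Influence-Sample from [BY23], whose analysis gives $\delta=\varepsilon^2/6$. The tester then needs only single-qubit operations.

**Theorem 11 (Lower Bound of Theorem 1).** *For $1\le k<n$ and $\varepsilon\le1/12$, testing under $D$ requires $\Omega\big(\frac{s\log^2(2k/s)}{\varepsilon^2\log 2k}\big)$ queries.*

Lemma 10 and Theorem 11 are proved in Appendices B and C.

### 4.2 $O(k^2)$ Upper Bound and $\Omega(k^2)$ Lower Bound on Arbitrary Inputs

From here on, the algorithms use $\sigma=|0^n\rangle\langle0^n|$.

> **Algorithm 3:** Find-Qubits$(\Phi,k,\eta)$
> 1. Set $S=\emptyset$ and $t=\lceil1000k^2/\eta^2\rceil$. Choose $j$ uniformly from $\{0,\dots,t-1\}$.
> 2. Repeat $j$ times: draw $\theta$ uniformly from $[0,\pi/2]$ and set $S\leftarrow S\cup{}$Swap-Sample$(\Phi,S,\theta)$.
> 3. Return $S$.

> **Algorithm 4:** Arbitrary-Input-Tester$(\Phi,k,\varepsilon)$
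> 1. Let $S={}$Find-Qubits$(\Phi,k,\varepsilon/2)$. Reject if $|S|>k$.
> 2. Run Swap-Estimator$(\Phi,S)$ $\lceil400/\varepsilon^2\rceil$ times. Accept if and only if the average output is at most $\varepsilon^2/8$.

**Lemma 12.** *If $\Phi$ is a $k$-junta channel, then Find-Qubits returns a set with $|S|\le k$, and $\Delta(S)\le\eta$ with probability at least $0.99$.*

**Theorem 13 (Upper Bound of Theorem 2).** *For every $\rho$, Algorithm 4 tests $k$-junta channels under $D^{\rm tr}_\rho$ with $O(k^2/\varepsilon^2)$ queries and copies.*

**Theorem 14 (Lower Bound of Theorem 2).** *Let $k$ be sufficiently large, $n\ge16k$ and $\varepsilon\le1/50$. Suppose a tester is correct under $D_\rho$ for every $\rho$ that is diagonal in the computational basis, and uses at most $e^{(k-1)/500}$ copies. Then it makes $\Omega(k^2/\varepsilon^2)$ queries.*

The proofs are in Appendices D and E.

## 5 Learning $k$-Junta Quantum Channels

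Recall that $\Phi^S=\mathcal E\otimes\mathrm{id}$. One query to $\Phi$ implements $\mathcal E$: feed $|0\rangle$ to the qubits outside $S$ and discard their outputs.

> **Algorithm 5:** Arbitrary-Input-Learner$(\Phi,k,\varepsilon)$
> 1. Set $\eta=\varepsilon/5$ and $S={}$Find-Qubits$(\Phi,k,\eta)$.
> 2. Using Fact 7(1), find a state $\tilde\rho$ with squared fidelity at least $1-\eta^2$ to the marginal $\rho_S$.
> 3. Prepare copies of $v_{\tilde\rho}(\mathcal E)$ on $2|S|$ qubits. Using Fact 7(2), find an estimate $\xi$ within Frobenius distance $\eta$.
> 4. Compute a channel $\mathcal E'$ on $S$ minimizing $\|v_{\tilde\rho}(\mathcal E')-\xi\|_2$. Return $\mathcal E'\otimes\mathrm{id}_{S^c}$.

Appendix F shows that this algorithm proves Theorem 3 and that its query count is optimal.

## 6 Conclusion

We determined the query complexity of testing junta channels for all $n$, $k$ and $\varepsilon\le1/12$, and extended both algorithmic results of [BY23] to unknown input states. Product inputs are no harder to test than the maximally mixed input, while arbitrary inputs need a number of queries quadratic in $k$.

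Theorem 14 does not cover testers with an unlimited supply of copies. In particular, we do not know whether $\tilde O(k/\varepsilon^2)$ queries suffice for every *known* input state. We also leave open whether the bound of Theorem 13 can be achieved with one-sided error.

## A Properties of Partial Swaps, Proof of Lemma 8 and Theorem 9

**Proof of Lemma 8.** Before the measurement, the purified state is $(|0\rangle u(0)+|1\rangle u(z^S))/\sqrt2$. This gives the probability.

The reduced state of $u(0)$ on $\mathsf{AR}$ is $v_\rho(\Phi)$. In $u(z^S)$, the isometry $V$ acts on $\mathsf A_S\mathsf B_{S^c}$ and leaves $\mathsf A_{S^c}$ untouched, so the reduced state on $\mathsf{AR}$ is $v_\rho(\Phi^S)$. The trace distance of two pure states is at most their Euclidean distance, and it does not increase under partial trace. ∎

**Proof of Theorem 9.** Put $w_\theta(0)=\cos^2\theta$ and $w_\theta(1)=\sin^2\theta$, and let a prime denote $d/d\theta$. For a bit $e$,
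$$\langle\theta|e\rangle\langle e|\theta\rangle=w_\theta(e),\qquad \langle\theta^\perp|e\rangle\langle e|\theta\rangle=\tfrac12w'_\theta(e).$$
Hence the outcome $X\subseteq S^c$ has probability $\|\hat u_\theta(X)\|^2$, where
$$\hat u_\theta(X)=\sum_{z:\,z_S=0}\ \prod_{i\in X}\tfrac12w_\theta'(z_i)\prod_{i\in S^c\setminus X}w_\theta(z_i)\ u(z).\tag{2}$$

*Part 1.* Outcome probabilities do not depend on the choice of $V$, and by Lemma 8 neither does $\Delta$. So take $V=V_T\otimes I$. Then $u(z)$ depends only on $z_T$. Since $w'_\theta(0)+w'_\theta(1)=0$, we get $\hat u_\theta(X)=0$ unless $X\subseteq T$.

Let $G(\theta)=\hat u_\theta(\emptyset)$. Then $G(0)=u(0)$ and $G(\pi/2)=u(z^S)$. The product rule applied to (2) gives
$$G'(\theta)=2\sum_{i\in T\setminus S}\hat u_\theta(\{i\}).$$
By Cauchy–Schwarz, $\|G'(\theta)\|\le2\sqrt{k\Pr[X\ne\emptyset\mid\theta]}$. Integrating and using Jensen's inequality,
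$$\Delta(S)\le\int_0^{\pi/2}\|G'(\theta)\|\,d\theta\le\pi\sqrt{k\Pr[X\ne\emptyset]}.$$

*Part 2.* Since $\rho$ is a product state, every $W_z$ commutes with $\rho\otimes\rho$. Therefore
$$\langle u(z),u(z')\rangle=\mathrm{Tr}\big[(\rho\otimes\rho)\,W_{z\oplus z'}V^*W_{z\oplus z'}V\big]$$
depends only on $z\oplus z'$. At $\theta=\pi/4$, the vectors (2) are the usual Fourier coefficients of $u$, up to sign. Parseval's identity gives
$$\Delta(T)^2=\mathbb E_z\|u(z)-u(z\oplus z^T)\|^2=4\sum_{X:\,|X\setminus T|\text{ odd}}\|\hat u_{\pi/4}(X)\|^2\le4\Pr[X\not\subseteq T].\qquad∎$$

## B Union Size Testing for $n\le 2k$, Proof of Lemma 10

Put $L=\ln n$ and $\ell=\ln(2n/s)\ge\ln4$. Replace each sample by a union of $\lceil2/\delta\rceil$ samples. In the yes case, at least $s$ elements never occur. In the no case, each $s$-set is disjoint from $X$ with probability at most $e^{-2}$. It suffices to use $O(s\ell^2/L)$ of these new samples.

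First suppose that $\ell\ge L/200$, or that $n$ is below a fixed constant. Draw $\lceil s\ell\rceil+2=O(s\ell^2/L)$ samples, and accept if at least $s$ elements are unseen. Since $\binom ns\le e^{2s\ell}$, the error is at most $e^{-4}$.

From now on $n$ is large and $s\ge n^{0.995}$. Set
$$t=\lceil10^6s\ell^2/L\rceil\ge n^{0.995}/L,\qquad\lambda_0=t/(2s).$$

**Lemma 15.** *There is $g:\mathbb Z_{\ge0}\to\mathbb R$ with $|g|\le n^{1/50}$ such that $\varphi(\lambda)=\mathbb E\,g(\mathrm{Poi}(\lambda))$ satisfies $\varphi(0)=1$, $0\le\varphi\le1$, and*
$$\varphi(\lambda)\le\frac{s\lambda_0}{10n\lambda}\quad\text{for all }\lambda\ge\lambda_0/2.\tag{3}$$

*Proof.* Let $\Lambda=L/50$ and $d=\lceil\sqrt{2e\Lambda/\lambda_0}\rceil$. Let $r$ be an even integer in $[\ell+1,\ell+3]$. The Fejér polynomial
$$F(\lambda)=d^{-2}\prod_{j=1}^{d-1}4\big(\sin^2(j\pi/d)-\lambda/\Lambda\big)$$
satisfies $F(\Lambda\sin^2x)=\sin^2(dx)/(d^2\sin^2x)$ and $F(0)=1$. The degree of $F^r$ is
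$$r(d-1)\le4\ell\sqrt{2e\Lambda/\lambda_0}\le\Lambda/4.$$
Write $F^r=\sum_jf_j\lambda^j$ and put $g(j)=j!f_j$. Then $\varphi(\lambda)=e^{-\lambda}F(\lambda)^r\ge0$. The coefficients $f_j$ alternate in sign, and $j!\le\Lambda^j$ for $j\le\Lambda/4$. Hence $|g(j)|\le F(-\Lambda)^r\le8^{\Lambda/4}\le n^{1/50}$.

On $[0,\Lambda]$ we have $0\le F\le\min\{1,\Lambda/(d^2\lambda)\}\le\min\{1,\lambda_0/(2e\lambda)\}$. So $\varphi\le1$ there. For $\lambda_0/2\le\lambda\le\Lambda$ we get $\varphi(\lambda)\le e^{-r}\lambda_0/(2\lambda)$, which implies (3).

For $\lambda>\Lambda$ we have $\varphi(\lambda)\le e^{-\lambda}(4\lambda/\Lambda)^{\Lambda/4}\le e^{-\lambda/2}$. Thus, for large $n$,
$$\lambda\varphi(\lambda)\le\Lambda n^{-1/100}\le \frac t{20n}=\frac{s\lambda_0}{10n}.\qquad∎$$

**Truncation.** Let $p_i=\Pr[i\in X]$. Draw $t$ samples and let $R$ be the set of unseen elements. Reject if $|R|<s$, which never happens in the yes case.

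With probability at least $1-1/n$, every $i\in R$ has $p_i\le2L/t$. Also $\mathbb E\sum_{i\in R}p_i=\sum_ip_i(1-p_i)^t\le n/t$, so $\sum_{i\in R}p_i\le50n/t$ with probability at least $0.98$. Fix an $R$ with both properties.

Let $X'=X\cap R$ if this set has size at most $200n/t$, and $X'=\emptyset$ otherwise. By Markov's inequality, the second case has probability at most $1/4$.

**The statistic.** Draw $\mathrm{Poi}(t)$ fresh samples of $X'$. Let $N_i$ count those containing $i$, and put $Z=\sum_{i\in R}g(N_i)$. Accept if and only if $Z\ge s-t/(24L)$.

Each $N_i$ is Poisson with mean $\lambda_i=t\Pr[i\in X']\le2L$, so $\mathbb EZ=\sum_{i\in R}\varphi(\lambda_i)$. In the yes case, $\mathbb EZ\ge s$.

In the no case, $X'$ meets each $s$-subset of $R$ with probability at least $1-e^{-2}-1/4\ge1/2$. So the $s$ smallest $\lambda_i$ sum to at least $t/2=s\lambda_0$. Let $\lambda^*\in[\lambda_0,2L]$ be the largest of them, and put $h=s\lambda_0/(2\lambda^*)\ge t/(8L)$.

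Among these $s$ values, those below $\lambda_0/2$ sum to at most $s\lambda_0/2$. So at least $h$ of them are at least $\lambda_0/2$, and each of those has $\varphi\le1/10$ by (3). The other $|R|-s$ values are at least $\lambda^*$, so by (3) they contribute at most $h/5$ in total. Hence
$$\mathbb EZ\le s-0.9h+0.2h\le s-t/(12L).$$

**Variance.** The Poisson Poincaré inequality [LP17, Theorem 18.7] gives $\operatorname{Var}Z\le tb^2$ if adding one sample changes $Z$ by at most $b$. Here $b=2n^{1/50}\cdot200n/t$. So $\operatorname{Var}Z=O(n^{2.04}/t)=o(t^2/L^2)$, and Chebyshev's inequality shows that the decision is wrong with probability $o(1)$.

Capping the Poisson sample at $2t$ adds $o(1)$ error. The tester uses at most $3t$ samples and errs with probability at most $0.02+o(1)$. ∎

## C Lower Bound for All Parameters, Proof of Theorem 11

Let $m=k+s\le n$. On the first $m$ qubits, use the channel (1) with
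$$a(y)=\sum_{i=1}^{m-1}\theta_i(-1)^{y_i},$$
and act as the identity on the other qubits. If at least $s$ of the angles are zero, this is a $k$-junta channel. Put $\alpha=3\varepsilon/\sqrt s$.

**Distance.** We claim that if $\alpha\le|\theta_i|\le\pi/2$ for all $i$, then $D(\Phi_a,\Psi)\ge\varepsilon$ for every $k$-junta channel $\Psi$.

The channel $\Psi$ is the identity on some set $B$ of $s$ qubits among the first $m$. Let $\Pi$ project the input–output pairs in $B$ onto EPR pairs, so that $(I-\Pi)v(\Psi)=0$. The state $v=v(\Phi_a)$ is a pure state tensored with $I/2$ on the reference of the flag. Hence $v^2=v/2$, and
$$D(\Phi_a,\Psi)^2\ge\tfrac12\|(I-\Pi)v\|_2^2=\tfrac14\big(1-\mathrm{Tr}\,\Pi v\big).$$
If $B$ contains the flag, then $\mathrm{Tr}\,\Pi v\le1/4$. Otherwise, note that the data qubits undergo the equal mixture of the two unitaries $\exp(\pm\mathrm i\sum_i\theta_iZ_i)$. So $\mathrm{Tr}\,\Pi v=\prod_{i\in B}\cos^2\theta_i\le e^{-9\varepsilon^2}$. In both cases the claim follows.

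**Changing one angle.** Purify a $Q$-query algorithm. Fix all angles but one at real values, and let the remaining angle $\zeta$ be complex. By (1),
$$\|V_a\|^2=\cosh(2\operatorname{Im}\zeta)\le e^{2|\zeta|^2}.$$
Let $\phi(\zeta)$ be the final vector and $\Pi_{\rm acc}$ the accepting projector. The acceptance probability extends to the entire function $p(\zeta)=\langle\phi(\bar\zeta),\Pi_{\rm acc}\phi(\zeta)\rangle$, and $|p(\zeta)|\le e^{2Q|\zeta|^2}$.

Let $\mu$ and $\nu$ be distributions on $[-\beta,\beta]$ whose moments of order less than $J$ agree. Cauchy's estimate on the circle $|\zeta|=10\beta$ bounds the Taylor terms of order at least $J$, and gives
$$|\mathbb E_\mu p-\mathbb E_\nu p|\le\tfrac{20}9\,10^{-J}e^{200Q\beta^2}.\tag{4}$$

If $k=1$ there is one angle. Take $\mu$ and $\nu$ to be the point masses at $0$ and $\alpha$, with $J=1$ and $\beta=\alpha$. For a tester the left side of (4) is at least $0.8$, so $Q=\Omega(1/\varepsilon^2)$. Now assume $k\ge2$.

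**The two distributions.** Put
$$J=\lceil\ln m\rceil\ge2,\qquad\gamma=\frac{\ln(m/s)}{2J}\le\frac12,\qquad\beta=\alpha/\gamma .$$
Since $m\ge2s$, we have $J/\ln(m/s)\le1+(1+\ln s)/\ln2\le3\sqrt s$. Hence $\beta\le18\varepsilon\le\pi/2$.

Let $E=\{\theta:\alpha\le|\theta|\le\beta\}$, and let $P$ be a real polynomial of degree less than $J$ with $|P|\le1$ on $E$. Its even part is a polynomial in $\theta^2$ of degree at most $J/2$, bounded by $1$ on $[\alpha^2,\beta^2]$. The extremal growth property of Chebyshev polynomials gives
$$|P(0)|\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^{J/2}\le e^{2\gamma J}=m/s .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\kappa=\kappa_+-\kappa_-$ on $E$, of total variation at most $m/s$, with $\int P\,d\kappa=P(0)$ for every $P$ of degree less than $J$.

Let $w=\kappa_+(E)$. Taking $P=1$ gives $\kappa_-(E)=w-1$, so $w\le(m+s)/(2s)$. Define
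$$\mu=(\delta_0+\kappa_-)/w,\qquad\nu=\kappa_+/w .$$
These are probability distributions whose moments of order less than $J$ agree. The distribution $\nu$ is supported on $E$. Since $k\ge2$, we have $\mu(\{0\})\ge2s/(m+s)\ge s/(m-1)$.

**Conclusion.** If the angles are independent samples from $\nu$, a tester accepts with probability at most $0.1$. If they are independent samples from $\mu$, the number of zero angles dominates a binomial variable with integer mean $s$, whose median is $s$. So the tester accepts with probability at least $0.45$.

Change the distribution of the angles one at a time. By (4) and $m\le e^J$,
$$0.35\le\tfrac{20}9(e/10)^Je^{200Q\beta^2}.$$
As $J\ge2$, this implies $e^{200Q\beta^2}\ge1.4^J$. Therefore
$$Q=\Omega(J/\beta^2)=\Omega\left(\frac{s\ln^2(m/s)}{\varepsilon^2J}\right),$$
which is the claimed bound. ∎

## D $O(k^2/\varepsilon^2)$ Upper Bound, Proof of Lemma 12 and Theorem 13

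**Proof of Lemma 12.** Imagine running all $t$ rounds, producing $S_0\subseteq\dots\subseteq S_t$. By Theorem 9(1), these sets lie in a fixed set of size $k$, and
$$k\ge\sum_{j<t}\Pr[S_{j+1}\ne S_j]\ge\frac1{\pi^2k}\sum_{j<t}\mathbb E\,\Delta(S_j)^2 .$$
The returned set thus satisfies $\mathbb E\,\Delta(S)^2\le\pi^2k^2/t\le\eta^2/100$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 13.** Suppose $\Phi$ is a $k$-junta channel. By Lemmas 12 and 8, step 1 does not reject, and with probability at least $0.99$ the mean of Swap-Estimator is at most $\varepsilon^2/16$.

Suppose $\Phi$ is $\varepsilon$-far from every $k$-junta channel and step 1 does not reject. Then $\Phi^S$ is a $k$-junta channel. By Lemma 8, $\Delta(S)\ge\varepsilon$, so the mean is at least $\varepsilon^2/4$.

By the Chernoff bound, step 2 separates these two cases with error at most $0.01$. Each call to Algorithm 1 or 2 uses one query and one copy of $\rho$. ∎

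## E $\Omega(k^2/\varepsilon^2)$ Lower Bound, Proof of Theorem 14

Put $h=k-1$, $\eta=25\varepsilon\le1/2$ and $Y=\{0,1\}^{[h]\times[16]}$. We use $16h$ data qubits and a flag. Any further qubits are in state $|0\rangle$ and are left untouched.

### E.1 An Adversary Bound

**Lemma 16.** *Let $\mathcal W=\mathbb Z_{16}^h\times\mathcal W'$, where $\mathcal W'$ is a finite abelian group, and let $\omega=(\tau,\omega')$ be uniform in $\mathcal W$. Let $a_\omega,b_\omega,c_\tau:Y\to[0,\eta]$. Suppose that for every $y\in Y$:*

1. *changing one coordinate of $\tau$ changes $c_\tau(y)$ by at most $\lambda=8\eta/h$;*
2. *$a_\omega(y)=b_\omega(y)=c_\tau(y)$ with probability at least $1-e^{-h/40}$.*

*Let $p_a$ and $p_b$ be the average acceptance probabilities of a $Q$-query algorithm on $\Phi_{a_\omega}$ and $\Phi_{b_\omega}$. Then $(p_a-p_b)^2=O(Q\eta^2/h^2)$.*

*Proof.* **The adversary matrix.** On functions of $\tau$, let $E_i$ average over $\tau_i$, and put $H=\frac1h\sum_i(I-E_i)$. It has eigenvalue $j/h$ with multiplicity $\binom hj15^j$.

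Fix a smooth $f:\mathbb R\to[0,1]$ with $f(0)=1$ and support in $[-10^{-3},10^{-3}]$. Let $E'$ average over $\omega'$, and define
$$\Gamma=f(H)\otimes E'.$$
Then $\|\Gamma\|\le1$, the matrix $\Gamma$ fixes the uniform vector, and
$$\operatorname{rank}\Gamma\le\sum_{j\le h/1000}\binom hj15^j\le(15000e)^{h/1000}\le e^{h/80}.$$
Since $\Gamma$ commutes with translations of $\mathcal W$, the diagonal of $\Gamma^2$ is constant, and so is at most $e^{h/80}/|\mathcal W|$. Let $\Pi_y$ project onto those $\omega$ for which the equalities in assumption 2 fail. Then
$$\|\Gamma\Pi_y\|^2\le\mathrm{Tr}(\Pi_y\Gamma^2)\le e^{-h/80}.\tag{5}$$

**Progress.** Purify the algorithm. Let $\phi^a_{\omega,j}$ be its state after $j$ queries to $V_{a_\omega}$, and put $\phi^a_j=|\mathcal W|^{-1/2}\sum_\omega|\omega\rangle\phi^a_{\omega,j}$. Define $\phi_j^b$ in the same way, and let
$$P_j=\langle\phi^a_j,(\Gamma\otimes I)\phi^b_j\rangle .$$
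Then $P_0=1$, and operations between queries do not change $P_j$. The accepting projector commutes with $\Gamma\otimes I$, so
$$|P_Q|\le\sqrt{p_ap_b}+\sqrt{(1-p_a)(1-p_b)}\le1-\tfrac12(p_a-p_b)^2.\tag{6}$$

For fixed $y$, let $A,B,C$ be the diagonal matrices on $\mathbb C^{\mathcal W}$ with entries $a_\omega(y),b_\omega(y),c_\tau(y)$. Put
$$G(A,B)=\cos A\;\Gamma\cos B+\sin A\;\Gamma\sin B.$$
By (1), a query replaces $\Gamma$ by $G(A,B)$ in the block where the data register holds $y$. Therefore
$$|P_{j+1}-P_j|\le\max_y\|G(A,B)-\Gamma\|.$$

**Replacing $A$ and $B$ by $C$.** The diagonal matrices $\cos A-\cos C$ and $\sin A-\sin C$ are supported on the range of $\Pi_y$. Their norms are at most $\eta^2/2$ and $\eta$, respectively. The same holds for $B$, and each sine matrix has norm at most $\eta$. By (5),
$$\|G(A,B)-G(C,C)\|\le3\eta^2e^{-h/160}=O(\eta^2/h^2).\tag{7}$$

**The main term.** We have $G(C,C)=\frac12(e^{\mathrm iC}\Gamma e^{-\mathrm iC}+e^{-\mathrm iC}\Gamma e^{\mathrm iC})$. In Taylor's formula the first-order terms cancel, and $C$ acts only on the $\tau$ factor. Thus
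$$\|G(C,C)-\Gamma\|\le\tfrac12\big\|[C,[C,f(H)]]\big\|.$$

The matrix $I-H$ is symmetric and entrywise nonnegative, with row sums $1$. Its entries vanish unless the two indices differ in at most one coordinate. Commuting with $C$ multiplies the $(\tau,\tau')$ entry by $c_\tau(y)-c_{\tau'}(y)$. So assumption 1 and the Schur test give
$$\|[C,H]\|\le\lambda,\qquad\|[C,[C,H]]\|\le\lambda^2.$$
Duhamel's formula
$$[C,e^{\mathrm i\xi H}]=\mathrm i\int_0^\xi e^{\mathrm irH}[C,H]e^{\mathrm i(\xi-r)H}\,dr$$
gives $\|[C,e^{\mathrm i\xi H}]\|\le|\xi|\lambda$. Commuting it with $C$ once more and using the Leibniz rule gives
$$\|[C,[C,e^{\mathrm i\xi H}]]\|\le(|\xi|+\xi^2)\lambda^2.$$
Write $f(x)=\int\hat f(\xi)e^{\mathrm i\xi x}d\xi$, where $\hat f$ is a fixed Schwartz function. Then
$$\|G(C,C)-\Gamma\|\le\frac{\lambda^2}2\int|\hat f(\xi)|(|\xi|+\xi^2)\,d\xi=O(\eta^2/h^2).\tag{8}$$
By (7) and (8), $1-|P_Q|=O(Q\eta^2/h^2)$. The lemma follows from (6). ∎

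### E.2 The Hard Instances

Let $q\le e^{h/500}$ be the number of copies, and put $M_0=\lceil e^{h/100}\rceil$ and $M=4^h$. Identify $[16]$ with $\mathbb Z_{16}$. Draw $\tau\in\mathbb Z_{16}^h$ and $x^1,\dots,x^M\in Y$ uniformly and independently.

Let $d(x,y)$ be the fraction of all coordinates on which $x$ and $y$ differ. Let $d_\tau(x,y)$ be the same fraction among the $h$ coordinates $(i,\tau_i)$. Put
$$g_j(y)=\eta\max\{0,\,1-8d_\tau(y,x^j)\}.$$
With the convention $\max\emptyset=0$, define
$$a(y)=\max_{j\le M_0}g_j(y),\qquad b(y)=\max_{\substack{j\le M\\ d(y,x^j)\le1/4}}g_j(y),\qquad c(y)=\max_{j\le q}g_j(y).$$

In the **yes instance** the channel is $\Phi_a$, which is a $k$-junta channel. The state $\rho$ has its flag in $|0\rangle$. Its data register holds, with probability $1/2$ each, a uniform element of $Y$ or a uniform entry of the list $x^1,\dots,x^{M_0}$.

In the **no instance** the channel is $\Phi_b$, and $\rho$ is defined in the same way from the full list $x^1,\dots,x^M$.

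**Lemma 17.** *With probability $1-o(1)$, the no instance satisfies $D_\rho(\Phi_b,\Psi)\ge\varepsilon$ for every $k$-junta channel $\Psi$.*

*Proof.* A given pattern on $k$ given coordinates occurs $M2^{-k}=2^{h-1}$ times in the list in expectation. By the Chernoff and union bounds, with probability $1-o(1)$ every pattern on every $k$-set occurs at least half this often. Assume that this holds.

Fix $\Psi$, and let $r(x)$ be the expectation of Pauli $X$ on its output flag when the input is $|x\rangle|0\rangle$. Then $r$ depends only on some set $T$ of $k$ data coordinates. For $\Phi_b$, the corresponding expectation is $\sin2b(x)$.

By our assumption, a uniform list entry $x$ and a uniform $x'\in Y$ can be coupled so that $x_T=x'_T$ with probability at least $1/2$. We always have $b(x)=\eta$. Hoeffding's inequality gives $\Pr[b(x')\ne0]\le Me^{-2h}\le1/4$. So with probability at least $1/4$, both $r(x)=r(x')$ and $b(x')=0$.

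Purify $\rho$ by copying the data string into the reference. Measuring the reference in the computational basis and the flag in the $X$ basis shows that
$$D^{\rm tr}_\rho(\Phi_b,\Psi)\ge\tfrac14\,\mathbb E\big[\,|\sin2\eta-r(x)|+|\sin2b(x')-r(x')|\,\big]\ge\frac{\sin2\eta}{16}\ge\frac\eta{16}.$$
The state $v_\rho(\Phi_b)$ is pure. By Fact 5, $D_\rho(\Phi_b,\Psi)\ge\eta/(16\sqrt2)\ge\varepsilon$. ∎

**Proof of Theorem 14.** By Lemma 17, the tester's average acceptance probabilities on the two instances differ by at least $0.8-o(1)$.

Generate each copy of $\rho$ from a fair coin, a fresh uniform string and a uniform list index. The $q$ indices are distinct except with probability at most $q^2/M_0=o(1)$. The functions $a$ and $b$ are symmetric in their respective lists. So, at a cost of $o(1)$, we may assume in both instances that the $j$-th copy uses index $j$.

Fix the coins, the fresh strings and $x^1,\dots,x^q$ so that the gap remains at least $1/2$. The tester now starts from the same state in both instances. The remaining randomness $\omega=(\tau,x^{q+1},\dots,x^M)$ is uniform.

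The function $c$ depends only on $\tau$ and satisfies assumption 1 of Lemma 16. For assumption 2, fix $y$. We have $a(y)=b(y)=c(y)$ unless one of the following events occurs. Each bound comes from Hoeffding's inequality and a union bound.

- Some $j$ with $q<j\le M_0$ has $d_\tau(y,x^j)<1/8$. This has probability at most $M_0e^{-9h/32}$.
- Some $j$ with $q<j\le M$ has $d(y,x^j)\le1/4$. This has probability at most $4^he^{-2h}$.
- Some $j\le q$ has $d(y,x^j)>1/4$ and $d_\tau(y,x^j)<1/8$. Over the choice of $\tau$, the quantity $d_\tau(y,x^j)$ is an average of $h$ independent bits and has mean $d(y,x^j)$. So this has probability at most $qe^{-h/32}$.

For large $h$, the three bounds sum to at most $e^{-h/40}$. Lemma 16 now gives $1/4\le O(Q\eta^2/h^2)$, that is, $Q=\Omega(k^2/\varepsilon^2)$. ∎

## F $O(4^k/\varepsilon^2)$ Upper Bound on Learning, Proof of Theorem 3

By Lemma 12 and Fact 7, steps 1–3 of Algorithm 5 all succeed with probability at least $0.97$. They use $O((k^2+4^k)/\varepsilon^2)$ queries and copies. Assume that they succeed.

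Lemma 8 and Fact 5 give $D_\rho(\Phi,\Phi^S)\le\eta$. The channel $\mathcal E$ is a candidate in step 4, so $D_{\tilde\rho}(\mathcal E,\mathcal E')\le\sqrt2\,\eta$.

By Uhlmann's theorem, $\rho_S$ and $\tilde\rho$ have purifications at trace distance at most $\eta$. Applying $\mathcal E$ or $\mathcal E'$ does not increase this distance. Fact 5 then gives
$$D_{\rho_S}(\mathcal E,\mathcal E')\le D_{\tilde\rho}(\mathcal E,\mathcal E')+2\eta.$$
A purification of $\rho$ also purifies $\rho_S$, so
$$D_\rho(\Phi,\mathcal E'\otimes\mathrm{id})\le D_\rho(\Phi,\Phi^S)+D_{\rho_S}(\mathcal E,\mathcal E')\le(3+\sqrt2)\eta\le\varepsilon.\qquad∎$$

**Optimality.** By [CGO+26, Corollary 1.3], learning a $d$-dimensional channel of Kraus rank at most two to small error $\varepsilon$ in Choi trace norm requires $\Omega(d^2/\varepsilon^2)$ queries. Take such a channel on $k$ qubits, pad it with the identity, and let $\rho=I/2^n$. By Fact 5, error $\varepsilon$ in $D_\rho$ implies error at most $4\varepsilon$ in Choi trace norm. Tracing out the padding does not increase this error. Hence $\Omega(4^k/\varepsilon^2)$ queries are necessary.
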